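# Limits of Maximization Bias Control under the Variance Bound of the Maximum Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest of $M$ sample means overestimates the maximum expected value, but its variance never exceeds the sum $V$ of the variances of those means. The same bound has been stated for several estimators designed to reduce the bias, including the $T$- and $K$-Estimators of Waltz and Okhrin. We show how little room this bound leaves.

Consider independent samples of fixed sizes. Suppose that an estimator obeys the bound for all distributions with finite variance, and that its bias vanishes when one variable is shifted far ahead of the others. We prove that its bias is never negative. For $M=2$, its bias cannot be at most that of the maximum everywhere without being equal to it everywhere. Among weighted averages of sample means, we determine exactly where such an estimator can differ from the maximum. An improvement exists if and only if $M\ge3$, and for tied Gaussian means with equal standard errors it shrinks to zero standard errors as $M\to\infty$.

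We also compute the exact worst-case variance of every $K$-Estimator. It exceeds $V$ unless the estimator is the maximum itself. Finally, we construct an estimator showing that any constant above one in the bound already permits negative bias.

**Keywords:** maximum expected value, estimation bias, variance bound, two-sample testing, impossibility theorem

## 1. Introduction

Value-based reinforcement learning repeatedly estimates the maximum expected value (MEV) of several random variables. The Maximum Estimator (ME), which reports the largest sample mean, is biased upwards, and $Q$-Learning passes this error from state to state (Thrun and Schwartz, 1993). Even for two Gaussian variables there is no unbiased alternative (Blumenthal and Cohen, 1968). Research has therefore concentrated on controlling the sign and size of the bias at a small cost in variance.

Van Hasselt (2013) proved that the variance of the ME is at most $V$, the sum of the variances of the sample means. He stated the same bound for the Cross-Validation Estimator (CVE), the symmetrized form of the Double Estimator (van Hasselt, 2010). D'Eramo et al. (2016) stated it for the Weighted Estimator (WE). Waltz and Okhrin (2022) made it a design goal: an estimator should be tunable between over- and underestimation while keeping a variance bound like that of the ME. They proposed the $T$-Estimator (TE) and its kernel generalization, the $K$-Estimator (KE). Their Lemma 1 and Corollary 1 bound the bias of both from above by that of the ME. Their Lemma 2 and Corollary 2 assert the variance bound $V$.

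We ask how much bias control any estimator can achieve under the bound $V$. We require the bound for all distributions with finite variance, and we require the bias to vanish as one variable moves far ahead. These two conditions already exclude negative bias at every distribution (Theorem 1). For two variables, adding the upper bias bound of Waltz and Okhrin leaves only the ME among estimators that ignore the order of the observations (Theorem 2). For weighted averages of three or more means, uniqueness fails, and we identify exactly the data sets on which it fails (Theorem 3). However, at a tie of $M$ equally precise Gaussian means, only $o(1)$ of the roughly $\sqrt{2\log M}$ standard errors of bias can be removed (Theorem 4).

The variance bounds stated for the CVE, WE, TE and KE are thus incorrect. For every kernel, Theorem 5 gives the exact constant that must multiply $V$. For the standard Gaussian kernel it grows like $2\log M$. Theorem 6 shows that such growth is avoidable, and that the constant one in Theorem 1 cannot be increased.

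Section 2 fixes the setting. Section 3 derives the consequences of the variance bound, and Section 4 analyzes the TE and KE. Section 5 presents the new estimator, Section 6 reviews related work, and Section 7 concludes. Two longer proofs are in the appendices.

## 2. Estimators of the Maximum Expected Value

### 2.1. Problem Definition

Fix $M\ge2$ and sample sizes $n_1,\dots,n_M\ge2$. An *instance* $P=(P_1,\dots,P_M)$ consists of distributions on $\mathbb R$ with means $\mu_i$ and finite variances $\sigma_i^2$. Discrete distributions are allowed. The *data set* $S=(S_1,\dots,S_M)$ contains $n_i$ observations from $P_i$, and all observations are independent. The target is $\mu_*=\max_i\mu_i$.

Let $\hat\mu_i$ and $\hat\sigma_i^2$ be the sample mean and the unbiased sample variance of $S_i$. Put
$$\hat v_i=\frac{\hat\sigma_i^2}{n_i},\qquad \hat V=\sum_i\hat v_i,\qquad V=\operatorname E\hat V=\sum_i\frac{\sigma_i^2}{n_i}.$$
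An estimator $\hat\mu_*$ is a measurable function of $S$. Auxiliary randomness can be averaged out without changing the bias or increasing the variance. The *variance constant* of $\hat\mu_*$ is
$$C(\hat\mu_*)=\sup_{P:\,V>0}\frac{\operatorname{Var}_P(\hat\mu_*)}{V}.$$
The variance bound is the statement $C(\hat\mu_*)\le1$.

Let $P^{i,D}$ be the instance $P$ with $P_i$ shifted to the right by $D$. We call $\hat\mu_*$ *gap-consistent* if
$$\lim_{D\to\infty}\operatorname{Bias}_{P^{i,D}}(\hat\mu_*)=0\qquad\text{for all }P\text{ and }i.$$
No rate is required. The condition excludes estimators that stay biased even when the best variable is obvious, such as the Average Estimator $\mathrm{AE}=M^{-1}\sum_i\hat\mu_i$.

A *weighted average* is any estimator with $\min_i\hat\mu_i\le\hat\mu_*\le\max_i\hat\mu_i$. A *Gaussian tie with standard error* $s>0$ is an instance of Gaussian distributions with equal means and $\sigma_i^2/n_i=s^2$ for all $i$. We write $x_+=\max(x,0)$, and $\phi,\Phi$ for the standard Gaussian pdf and cdf.

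### 2.2. Maximum Estimator

Let $\mathrm{ME}=\max_i\hat\mu_i$. Index $i$ *leads* in a data set if $\hat\mu_i=\mathrm{ME}$. For independent data sets $S',S''$ drawn from $P$,
$$V-\operatorname{Var}(\mathrm{ME})=\tfrac12\operatorname E\Psi,\qquad \Psi=\sum_j(\hat\mu_j'-\hat\mu_j'')^2-(\mathrm{ME}'-\mathrm{ME}'')^2. \tag{1}$$
Since $|\mathrm{ME}'-\mathrm{ME}''|\le\max_j|\hat\mu_j'-\hat\mu_j''|$, the quantity $\Psi$ is at least the second largest term of the sum. In particular, $\Psi\ge0$, which recovers van Hasselt's bound $C(\mathrm{ME})\le1$.

At a Gaussian tie, $\operatorname{Bias}(\mathrm{ME})=s\,e_M$, where $e_M\sim\sqrt{2\log M}$ is the expected maximum of $M$ independent standard Gaussians.

### 2.3. Bias-Reducing Estimators

The CVE splits each sample into two halves. It selects the leading index on one half, reports the mean of that index on the other half, and averages over both assignments of the halves. The WE weights $\hat\mu_i$ by the probability that the $i$-th of $M$ independent $\mathcal N(\hat\mu_j,\hat v_j)$ variables is the largest, with ties broken uniformly.

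The KE uses a nondecreasing kernel $\kappa:(-\infty,0]\to[0,\infty)$ with $\kappa(0)>0$ and $\kappa(-\infty)=0$. Write $k(u)=\kappa(-u)/\kappa(0)$. For a leading index $i^*$,
$$\mathrm{KE}=\frac{\sum_ik(u_i)\hat\mu_i}{\sum_ik(u_i)},\qquad u_i=\frac{d_i}{\sqrt{\hat v_i+\hat v_{i^*}}},\qquad d_i=\mathrm{ME}-\hat\mu_i.$$
We set $u_i=0$ if $d_i=0$, and $u_i=\infty$ if only the denominator vanishes. The TE at level $\alpha\in(0,0.5]$ has $k(u)=\mathcal I(u\le|z_\alpha|)$, where $z_\alpha=\Phi^{-1}(\alpha)$ and $\mathcal I$ is the indicator function.

**Lemma 1.** *The ME, the CVE, the WE, and every KE with $uk(u)\to0$ as $u\to\infty$ are gap-consistent.*

*Proof.* Draw $S$ from $P$ and add $D$ to the entries of $S_i$. For large $D$, the bias of the ME is $\operatorname E_P(\max_{j\ne i}\hat\mu_j-\hat\mu_i-D)_+$, which tends to zero.

The shift leaves $\hat V$ unchanged, eventually makes $d_i=0$, and sends every other $d_j$ to infinity. By Chebyshev's inequality, an index $j$ with $d_j>0$ contributes at most $\min(d_j,\hat V/d_j)\le\hat V^{1/2}$ to $\mathrm{ME}-\mathrm{WE}$. It contributes at most $\hat V^{1/2}u_jk(u_j)$ to $\mathrm{ME}-\mathrm{KE}$, and nothing if $u_j=\infty$. Dominated convergence settles both cases.

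The CVE selects an index other than $i$ with probability $O(D^{-2})$. Given that event, its expected loss is $O(D)$. ∎

## 3. Consequences of the Variance Bound

### 3.1. No Underestimation

The idea is to move the best variable far ahead by shifting a growing fraction of its probability mass. Along this path, almost all of $V$ comes from the random shifts. The Cramér–Rao inequality then leaves the estimator just enough variance to follow the target, and none to recover from an initial underestimate.

**Theorem 1.** *Let $C(\hat\mu_*)\le1$. For every instance $P$ and every $i$ with $\mu_i=\mu_*$,*
$$\operatorname{Bias}_P(\hat\mu_*)\ge\limsup_{D\to\infty}\operatorname{Bias}_{P^{i,D}}(\hat\mu_*).$$
*If $\hat\mu_*$ is also gap-consistent, then $\operatorname{Bias}_P(\hat\mu_*)\ge0$ for every $P$.*

*Proof.* Write $n=n_i$, fix $D>0$, and let $V$ refer to $P$. Add $D\xi_\ell$ to the $\ell$-th observation of $S_i$, where $\xi_1,\dots,\xi_n$ are independent Bernoulli variables with parameter $p$. This gives an instance whose variance bound is $V+D^2p(1-p)/n$. It equals $P$ at $p=0$ and $P^{i,D}$ at $p=1$.

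Let $h(p)$ be the expectation of $\hat\mu_*$ under this instance. Conditioning on $\xi$ gives
$$h(p)=\sum_{b\in\{0,1\}^n}p^{|b|}(1-p)^{n-|b|}\operatorname E(\hat\mu_*\mid\xi=b),$$
where the conditional expectations are finite and do not depend on $p$. For $0<p<1$, differentiation and the Cauchy–Schwarz inequality yield
$$h'(p)=\frac{\operatorname{Cov}(\hat\mu_*,\sum_\ell\xi_\ell)}{p(1-p)}\le\sqrt{D^2+\frac{nV}{p(1-p)}}.$$
The MEV increases by exactly $D$ between the endpoints. Hence
$$\operatorname{Bias}_{P^{i,D}}(\hat\mu_*)-\operatorname{Bias}_P(\hat\mu_*)\le\int_0^1\left(\sqrt{D^2+\frac{nV}{p(1-p)}}-D\right)dp.$$
The integrand tends to zero as $D\to\infty$. It is dominated by the integrable function $\sqrt{nV/[p(1-p)]}$, so the integral tends to zero. ∎

The proof uses the variance bound only for mixtures of $P_i$ with a shifted copy of itself. For example, a bound for two-component Gaussian mixtures already prevents a gap-consistent estimator from having negative bias at Gaussian instances.

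**Corollary 1.** *For every $M\ge2$ and all sample sizes, $C(\mathrm{CVE})>1$ and $C(\mathrm{WE})>1$.*

*Proof.* The CVE has negative bias at nondegenerate Gaussian instances with unequal means, because it selects a suboptimal index with positive probability. For the WE, let $P_1$ be uniform on $[0,1]$ and the other distributions uniform on $[-1,0]$. The ME is then unbiased, while $\mathrm{WE}<\mathrm{ME}$ almost surely. Apply Lemma 1 and Theorem 1. ∎

### 3.2. Two Variables

Theorem 1 does not yet exclude a bias strictly between zero and that of the ME. To examine this range, we use instances supported on the values of a given data set $S$.

A *resample* of $S$ is an ordered data set $R$ with the same sample sizes in which every entry of $R_j$ occurs in $S_j$. Its *count vector* $c(R)$ records, for each $j$ and each distinct value $x$ of $S_j$, how often $x$ occurs in $R_j$. Every sample mean of $R$ is a linear function of $c(R)$. Moreover, for any real vector $w$, the instance defined by $P_j(\{x\})\propto e^{w_{j,x}}$ satisfies
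$$\mathbb P(\text{the data set equals }R)\propto e^{\langle w,c(R)\rangle}. \tag{2}$$

**Theorem 2.** *Let $M=2$. Suppose that $\hat\mu_*$ is gap-consistent, that $C(\hat\mu_*)\le1$, and that $\operatorname{Bias}_P(\hat\mu_*)\le\operatorname{Bias}_P(\mathrm{ME})$ for every $P$. Then the two biases are equal for every $P$. If $\hat\mu_*$ does not depend on the order of the observations within each sample, it equals the ME on every data set.*

*Proof.* Averaging over orderings preserves expectations and does not increase variance. It therefore suffices to prove the last statement. Put $g=\mathrm{ME}-\hat\mu_*$ and $\Delta=\hat\mu_1-\hat\mu_2$. The assumptions and Theorem 1 give
$$0\le\operatorname E_Pg\le\operatorname{Bias}_P(\mathrm{ME})\le\operatorname E_P(-\Delta)_+. \tag{3}$$

Suppose that $g(S)\ne0$. After exchanging the roles of the variables if necessary, $\Delta(S)\ge0$. Let $u\ge0$ be the largest value of $\Delta(R)$ among resamples with $g(R)\ne0$.

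For arbitrary positive numbers $a_{j,x}$, apply (2) with
$$w_{1,x}=\log a_{1,x}+\lambda x/n_1,\qquad w_{2,x}=\log a_{2,x}-\lambda x/n_2.$$
Writing $a^c=\prod_{j,x}a_{j,x}^{c_{j,x}}$, inequality (3) becomes
$$0\le\sum_Rg(R)a^{c(R)}e^{\lambda[\Delta(R)-u]}\le\sum_{R:\,\Delta(R)<0}|\Delta(R)|\,a^{c(R)}e^{\lambda[\Delta(R)-u]}.$$
Letting $\lambda\to\infty$ shows that
$$\sum_{R:\,\Delta(R)=u}g(R)a^{c(R)}=0$$
for all positive $a$. Every coefficient of this polynomial must vanish. Resamples with the same count vector are reorderings of each other and share the same value of $g$. Thus $g(R)=0$ whenever $\Delta(R)=u$, contradicting the choice of $u$. ∎

### 3.3. Three or More Variables

Let $\mathcal E$ be the class of gap-consistent weighted averages with variance constant at most one. Call a data set $S$ *contested* if, for every index $i$,
$$c(S)\in\operatorname{conv}\{c(R):R\text{ is a resample of }S\text{ in which }i\text{ does not lead}\}. \tag{4}$$
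In words, for each $i$, the data are an average of resamples in which $i$ loses. This condition determines where a departure from the ME is possible. When all sample means coincide, every weighted average trivially equals the ME.

**Theorem 3.**

*(a) Every estimator in $\mathcal E$ equals the ME on every data set that is not contested.*

*(b) Some estimator in $\mathcal E$ is strictly below the ME on every contested data set whose sample means are not all equal.*

*(c) For $M=2$, the class $\mathcal E$ contains only the ME. For $M\ge3$, it contains an estimator whose bias is strictly smaller than that of the ME whenever every $P_i$ has support $\mathbb R$.*

*Proof.* (a) Suppose that (4) fails for $i$. Strict separation gives a vector $w$ with
$$\langle w,c(R)\rangle\le\langle w,c(S)\rangle-1$$
for every resample $R$ in which $i$ does not lead. If there is no such resample, take $w=0$.

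Put $g=\mathrm{ME}-\hat\mu_*\ge0$. Theorem 1 implies $\operatorname E_P\hat\mu_*\ge\mu_i$, so $\operatorname E_Pg\le\operatorname E_P(\mathrm{ME}-\hat\mu_i)$ for every $P$. Apply (2) to $\lambda w$ with $\lambda>0$, and keep only the term $R=S$ on the left. This gives
$$g(S)\le e^{-\lambda}\sum_R[\mathrm{ME}(R)-\hat\mu_i(R)].$$
Letting $\lambda\to\infty$ proves $g(S)=0$.

(b) Appendix A constructs an estimator in $\mathcal E$ that is strictly below the ME on an open set containing all these data sets.

(c) For $M=2$, let $i$ lead in $S$ and let $j$ be the other index. The linear function $\hat\mu_i-\hat\mu_j$ is nonnegative at $c(S)$ and negative on the convex hull in (4). No data set is contested, and (a) applies.

For $M\ge3$, take nonconstant samples $S_2,S_3$, each containing two values at distance one. Shift the samples so that $\hat\mu_1=0$, $\hat\mu_j=-1/(2n_j)$ for $j=2,3$, and all other means are negative.

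Form $R^+$ by replacing the smaller of the two values by the larger once in $S_2$, and the larger by the smaller once in $S_3$. Form $R^-$ by the opposite replacements. Index 1 leads in neither resample, and $c(S)=[c(R^+)+c(R^-)]/2$. No other index leads in $S$ itself. Hence $S$ is contested. The open set from (b) is therefore nonempty, and it has positive probability when all supports equal $\mathbb R$. ∎

For large $M$, this freedom is of little help at a Gaussian tie.

**Theorem 4.** *There are absolute constants $c_0,M_0$ such that, for $M\ge M_0$ and all sample sizes, every $\hat\mu_*\in\mathcal E$ satisfies*
$$\operatorname{Bias}(\hat\mu_*)\ge\operatorname{Bias}(\mathrm{ME})-c_0\,s\,\frac{(\log\log M)^2}{\sqrt{\log M}}$$
*at every Gaussian tie with standard error $s$.*

The proof is in Appendix B.

## 4. The Variance of Two-Sample Testing-based Estimators

### 4.1. The Exact Constant

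For a kernel as in Section 2.3, define
$$\rho(u)=\frac{(M-1)\,u\,k(u)}{1+(M-1)k(u)},\qquad \rho=\sup_{u\ge0}\rho(u)\in[0,\infty].$$
Here $\rho=0$ only if $k(u)=0$ for all $u>0$, in which case the KE is the ME.

**Theorem 5.** *For every kernel, every $M\ge2$ and all sample sizes,*
$$C(\mathrm{KE})=(1+\rho)^2.$$
*The supremum defining $C(\mathrm{KE})$ is unchanged if all distributions are required to have smooth positive densities.*

*Proof.* For the upper bound, assume $\rho<\infty$. The inequality $\rho(u)\le\rho$ is equivalent to $(u-\rho)k(u)\le\rho/(M-1)$. Summing over the indices $i\ne i^*$ with $u_i<\infty$ gives
$$\sum_{i\ne i^*}u_ik(u_i)\le\rho\Big[1+\sum_{i\ne i^*}k(u_i)\Big].$$
Indices with $u_i=\infty$ have zero weight. Consequently,
$$0\le\mathrm{ME}-\mathrm{KE}\le\rho\max_{i\ne i^*}\sqrt{\hat v_i+\hat v_{i^*}}\le\rho\,\hat V^{1/2}. \tag{5}$$
The standard deviation of $\mathrm{ME}-\mathrm{KE}$ is thus at most $\rho\sqrt V$. That of the ME is at most $\sqrt V$, and Minkowski's inequality gives the upper bound.

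For the lower bound, fix $u>0$ and write $n=n_1$. Let $P_1$ put mass $1-p$ on $u+1$ and mass $p$ on the outlier $u+1-n$. Let all other variables be identically zero. Then $V=np(1-p)$. Consider two events.

- With probability $(1-p)^n$, there is no outlier. Then $\mathrm{KE}=u+1$.
- With probability $np(1-p)^{n-1}$, there is exactly one outlier. Then $\hat\mu_1=u$ and $\hat v_1=1$, so $\mathrm{KE}=u-\rho(u)$.

The identity $\operatorname{Var}(\mathrm{KE})=\frac12\operatorname E(\mathrm{KE}'-\mathrm{KE}'')^2$ for independent copies gives
$$\frac{\operatorname{Var}(\mathrm{KE})}{V}\ge(1-p)^{2n-2}[1+\rho(u)]^2. \tag{6}$$
Let $p\to0$ and take the supremum over $u$.

For the last statement, add independent $\mathcal N(0,\tau^2)$ noise to every observation. If $k$ is continuous at $u$, the KE converges on both events to the values above as $\tau\to0$. By Fatou's lemma, (6) holds for the lower limit of the ratio. Since $k$ is nonincreasing, every $u>0$ is a limit from the left of continuity points $u'$, and these satisfy $\rho(u')\ge(u'/u)\rho(u)$. Continuity points therefore give the same supremum. ∎

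The smoothing step shows that the result does not rest on our convention for zero sample variances. Also, (5) yields
$$\operatorname{Bias}(\mathrm{KE})\ge\operatorname{Bias}(\mathrm{ME})-\rho\sqrt V.$$
Unlike the lower bias bound of Waltz and Okhrin, this does not involve the distances between the true means.

Table 1 evaluates Theorem 5 for kernels they proposed. The asymptotic entries follow from the tails of $k$: the function $\rho(u)$ is close to $u$ while $(M-1)k(u)$ is large, and it is at most $u\min\{1,(M-1)k(u)\}$.

| Kernel | Variance constant |
|---|---|
| TE at level $\alpha$ | $\left(1+\frac{M-1}{M}\lvert z_\alpha\rvert\right)^2$ |
| Standard Gaussian cdf | $\sim2\log M$ |
| Softmax | $\sim(\log M)^2$ |
| $t_\nu$ cdf, $\nu\ge1$ | of order $M^{2/\nu}$ |
| $t_\nu$ cdf, $0<\nu<1$ | $\infty$ |

*Table 1: Variance constants, with asymptotics as $M\to\infty$. For the TE with $\alpha=0.05$, the constant is about $3.32$ at $M=2$ and $5.95$ at $M=8$.*

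### 4.2. The Cost of Bias Reduction

The constant of the TE stays bounded in $M$ for fixed $\alpha$. The next result shows that a kernel with a bounded constant removes only a vanishing fraction of the bias at a large Gaussian tie, once the samples are moderately large.

**Corollary 2.** *Let $\min_in_i\ge1+2\log M$. If a KE removes a fraction $f$ of the bias of the ME at a Gaussian tie, then*
$$C(\mathrm{KE})\ge\left(1+\frac{f\,e_M}{\sqrt8}\right)^2.$$
*For fixed $f>0$, the right side is of order $\log M$. The kernel may depend on $M$ and on the sample sizes.*

*Proof.* The variable $\hat v_i^{1/2}$ is distributed as $s/\sqrt{n_i-1}$ times the norm of a standard Gaussian vector in $\mathbb R^{n_i-1}$. Its mean is at most $s$. An $L$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance factor $L^2$ (Boucheron et al., 2013). The sub-Gaussian maximal inequality gives
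$$\operatorname E\max_i\hat v_i^{1/2}\le s+s\sqrt{\frac{2\log M}{\min_in_i-1}}\le2s.$$
Taking expectations in (5) yields $f\,s\,e_M\le\sqrt8\,\rho s$. Apply Theorem 5. ∎

## 5. Bias Control Just Above the Bound

### 5.1. Tapered Estimator

The example in Theorem 5 exploits how abruptly the KE reacts: one outlier lowers the leading mean and triggers the full correction at the same time. We avoid this by using a less sensitive measure of scale and withdrawing the correction gradually.

Let $G$ be the difference between the largest and second largest sample means. Define
$$\hat m_j=\min_{x\in\mathbb R}\frac1{n_j}\sum_{\ell=1}^{n_j}|S_{j,\ell}-x|,\qquad \hat s=\frac1M\sum_j\frac{\hat m_j}{\sqrt{n_j}}.$$
For $z\ge0$ and $\varepsilon\in(0,1]$, the *Tapered Estimator* is
$$H_{z,\varepsilon}=\max\{\mathrm{AE},\ \mathrm{ME}-(z\hat s-\varepsilon G)_+\}.$$

**Theorem 6.**

*(a) $H_{z,\varepsilon}$ is a gap-consistent weighted average, and*
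$$C(H_{z,\varepsilon})\le\left(1+\varepsilon+\frac{z}{M\sqrt{\min_jn_j}}\right)^2.$$

*(b) For every $M\ge2$, all sample sizes and every $C_0>1$, there are $z,\varepsilon$ such that $C(H_{z,\varepsilon})\le C_0$ and the bias is negative at some instance.*

*(c) With $z=3\sqrt{\log M}$, the bias at a Gaussian tie is $o(1)\operatorname{Bias}(\mathrm{ME})$ as $M\to\infty$, uniformly in $\varepsilon$ and the sample sizes. The variance constant is at most $(1+\varepsilon+o(1))^2$.*

*Proof.* (a) We have $\mathrm{AE}\le H_{z,\varepsilon}\le\mathrm{ME}$. Shifting one sample far ahead leaves $\hat s$ unchanged and sends $G$ to infinity. Thus $\mathrm{ME}-H_{z,\varepsilon}$ tends to zero and is dominated by $z\hat s$. This proves gap-consistency.

For the variance, write
$$H_{z,\varepsilon}=\max\{\mathrm{AE},\ \min(\mathrm{ME},\ \mathrm{ME}+\varepsilon G-z\hat s)\}.$$
As a function of one sample mean, $\mathrm{ME}+\varepsilon G$ is continuous and piecewise linear, with slopes in $\{1+\varepsilon,-\varepsilon,0\}$. Changing one observation of $S_j$ by $y$ changes each of $\hat\mu_j$ and $\hat m_j$ by at most $|y|/n_j$. It therefore changes $H_{z,\varepsilon}$ by at most $L|y|/n_j$, where $L=1+\varepsilon+z/(M\sqrt{\min_jn_j})$.

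The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes caused by redrawing one observation at a time (Boucheron et al., 2013). Hence
$$\operatorname{Var}(H_{z,\varepsilon})\le\sum_jn_j(L/n_j)^2\sigma_j^2=L^2V.$$

(b) Use the uniform instance from Corollary 1. The ME is unbiased there, and almost surely $G\le2$, $\hat s>0$ and $\mathrm{AE}<\mathrm{ME}$. Choose $z>0$ and then $\varepsilon$ so small that $L^2\le C_0$ and $\mathbb P(z\hat s>2\varepsilon)>0$. On this event, $H_{z,\varepsilon}<\mathrm{ME}$.

(c) Normalize the tie to mean zero and $s=1$. The triangle inequality gives
$$\hat m_j\ge\frac1{n_j(n_j-1)}\sum_{\ell<\ell'}|S_{j,\ell}-S_{j,\ell'}|,$$
so $\operatorname E\hat m_j\ge\sigma_j/\sqrt\pi$. Taking $x=0$ in the definition gives $\operatorname E\hat m_j^2\le\sigma_j^2$. Thus $\operatorname E\hat s\ge1/\sqrt\pi>1/2$ and $\operatorname{Var}(\hat s)\le1/M$. With probability tending to one, $z\hat s\ge1.5\sqrt{\log M}$.

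After division by $\sqrt{\log M}$, both of the two largest sample means tend to $\sqrt2$ in probability, and so does $\mathrm{ME}-\mathrm{AE}+G$. Since $\sqrt2<1.5$, we obtain $\mathbb P(H_{z,\varepsilon}\ne\mathrm{AE})\to0$. The AE is unbiased at a tie, and $\operatorname E(\mathrm{ME}-\mathrm{AE})^2=O(\log M)$. By the Cauchy–Schwarz inequality, the bias is $o(\sqrt{\log M})$. The variance statement follows from (a). ∎

### 5.2. Discussion

A small variance constant forces the correction to be withdrawn slowly. Suppose that $C(\hat\mu_*)\le(1+\varepsilon)^2$, that the best variable is Gaussian, and that the others are constant. By the Cramér–Rao inequality, the derivative of the bias with respect to the best mean is at most $\varepsilon$. An underestimate of size $b$ therefore cannot disappear before the gap has grown by $b/\varepsilon$. The Tapered Estimator withdraws its correction at this slope.

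For gap-consistent estimators, the design goal of Waltz and Okhrin is thus unattainable with the exact bound of the ME, while negative bias becomes possible with any larger constant. These are worst-case statements over distributions. They do not contradict the experiments of Waltz and Okhrin, and their convergence argument for TE/KE-$Q$-Learning does not use the variance bound.

## 6. Related Works

The closest works are van Hasselt (2013), D'Eramo et al. (2016) and Waltz and Okhrin (2022), whose variance statements for bias-reducing estimators we correct. On the bias side, Aven (1985) bounded the expected maximum in terms of $\sqrt V$. Viakhirev et al. (2026) recently determined the sharp constants for independent and for nonnegatively correlated scores, with consequences for the biases of the ME and of cross-validation. Those bounds concern particular selection procedures. Our Theorems 1–4 apply to whole classes of estimators defined by a variance constraint.

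Doss and Sethuraman (1989) and Hirano and Porter (2012) show that driving the bias to zero can force the variance to diverge when no unbiased estimator exists. Our obstruction appears at a specific finite variance and concerns the sign of the bias. Treating the Cramér–Rao inequality as a differential inequality for the bias goes back to Hodges and Lehmann (1951), and Derumigny and Schmidt-Hieber (2023) develop general inequalities along paths of distributions. Theorem 1 applies this method to a mixture path on which the variance bound becomes asymptotically tight.

The comparison of polynomial coefficients in Theorem 2 is the classical completeness argument of Halmos (1946). Estimators with nonnegative bias also serve as statistical bounds on optimal values in stochastic programming (Mak et al., 1999). We are not aware of an earlier version of the characterization in Theorem 3.

## 7. Conclusion

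Under the distribution-free variance bound of the ME, a gap-consistent estimator cannot have negative bias. Among gap-consistent weighted averages, the bound singles out the ME for two variables. For more variables, it permits changes only on contested data sets, and their effect at large Gaussian ties vanishes. The $K$-Estimators exceed the bound by the exact factor $(1+\rho)^2$, whereas a tapered correction achieves negative bias with a factor arbitrarily close to one. We have not determined the largest possible bias reduction for fixed $M\ge3$, nor studied the Tapered Estimator within temporal-difference learning.

## References

Aven, T., 1985. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables. *Journal of Applied Probability* 22.

Blumenthal, S., Cohen, A., 1968. Estimation of the larger of two normal means. *Journal of the American Statistical Association* 63.

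Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

D'Eramo, C., Restelli, M., Nuara, A., 2016. Estimating maximum expected value through Gaussian approximation. *International Conference on Machine Learning*.

Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51.

Doss, H., Sethuraman, J., 1989. The price of bias reduction when there is no unbiased estimate. *Annals of Statistics* 17.

Halmos, P.R., 1946. The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Hirano, K., Porter, J.R., 2012. Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hodges, J.L., Lehmann, E.L., 1951. Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium on Mathematical Statistics and Probability*.

Mak, W.K., Morton, D.P., Wood, R.K., 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24.

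Thrun, S., Schwartz, A., 1993. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*.

van Hasselt, H., 2010. Double Q-learning. *Advances in Neural Information Processing Systems* 23.

van Hasselt, H., 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

Viakhirev, I., Borodin, K., Mkrtchian, G., 2026. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948.

Waltz, M., Okhrin, O., 2022. Addressing maximization bias in reinforcement learning with two-sample testing. arXiv:2201.08078.

## Appendix A. Proof of Theorem 3(b)

We lower the ME on a small box around one contested data set, and show that the slack in (1) pays for the change at every instance. We then combine countably many boxes.

**Step 1: A contested data set has at least two nonconstant samples.** Suppose that all samples except possibly $S_j$ are constant, and let $i$ lead in $S$. Resampling can change only the $j$-th mean. If $i=j$, every resample in which $i$ does not lead has a strictly smaller $j$-th mean than $S$. If $i\ne j$, every such resample has a strictly larger one. In both cases, linearity of the mean in the count vector contradicts (4).

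**Step 2: The box.** Fix a contested $S$ whose means are not all equal. There are finitely many resamples, so we can choose $\eta\in(0,1]$ such that:

- distinct values within each $S_j$ are at least $2(n_j+1)\eta$ apart;
- in every resample, each non-leading mean is at least $3\eta$ below the largest mean.

Let $U(R)$ be the open box of data sets whose entries differ from the corresponding entries of $R$ by less than $\eta$. If $i$ does not lead in $R$, then
$$\mathrm{ME}-\hat\mu_i\ge\eta\quad\text{on }U(R). \tag{A.1}$$
Let $B$ bound the absolute values of all entries in all these boxes. Set
$$U=U(S),\qquad \delta=\frac{\eta^2}{16B+4},\qquad F=\mathrm{ME}-\delta\,\mathcal I_U.$$
Some index does not lead in $S$, and $\delta\le\eta/4$. By (A.1), $F$ is a weighted average. We claim that $C(F)\le1$.

Fix an arbitrary instance $P$, and write
$$q=\mathbb P(U),\qquad \Gamma=V-\operatorname{Var}(\mathrm{ME}),\qquad A=\operatorname E(\mathrm{ME}-B)_+.$$
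If $q=0$, then $F=\mathrm{ME}$ almost surely, so assume $q>0$. All numbers $p_{j,x}=P_j((x-\eta,x+\eta))$, for $x$ in $S_j$, are then positive, and
$$\log\mathbb P(U(R))=\sum_{j,x}c_{j,x}(R)\log p_{j,x}.$$
This is linear in $c(R)$. By (4), for every $i$ there is a resample $R^i$ in which $i$ does not lead and
$$\mathbb P(U(R^i))\ge q. \tag{A.2}$$

**Step 3: Two lower bounds on the slack.** Let $S',S''$ be as in (1). Suppose that $S_j$ contains distinct values $x,y$. Condition on all observations except the first entry of $S'_j$. The event $|\hat\mu'_j-\hat\mu''_j|<\eta$ confines that entry to an open interval of length $2n_j\eta$. This interval cannot meet both $(x-\eta,x+\eta)$ and $(y-\eta,y+\eta)$. Therefore,
$$\mathbb P(|\hat\mu'_j-\hat\mu''_j|\ge\eta)\ge\min(p_{j,x},p_{j,y})\ge\prod_{x'}p_{j,x'}^{c_{j,x'}(S)}.$$
By Step 1, this holds for two different indices. The two events are independent, so both occur with probability at least $q$. When they do, $\Psi\ge\eta^2$. Thus
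$$\Gamma\ge\eta^2q/2. \tag{A.3}$$

Next, condition on a value of $S''$ with $\mathrm{ME}''\ge B$, and let $i$ be its first leading index. If $S'\in U(R^i)$, then $\mathrm{ME}'\le B$, and (A.1) gives
$$\Psi\ge(\mathrm{ME}''-\hat\mu_i')^2-(\mathrm{ME}''-\mathrm{ME}')^2\ge2\eta(\mathrm{ME}''-B).$$
Using (A.2) and $\Psi\ge0$, we obtain
$$\Gamma\ge\eta qA. \tag{A.4}$$

**Step 4: The variance of $F$.** We have $\operatorname E(\mathrm{ME})\le A+B$, and $\mathrm{ME}\ge-B$ on $U$. Hence
$$\begin{aligned}
\operatorname{Var}(F)-\operatorname{Var}(\mathrm{ME})
&=2\delta\operatorname E\{[\operatorname E(\mathrm{ME})-\mathrm{ME}]\,\mathcal I_U\}+\delta^2q(1-q)\\
&\le2\delta qA+\delta(4B+1)q\\
&\le\tfrac12\eta qA+\tfrac14\eta^2q\\
&\le\Gamma,
\end{aligned}$$
by (A.3) and (A.4). Since $U$ and $\delta$ do not depend on $P$, this proves $C(F)\le1$.

**Step 5: Combining the boxes.** If there is no contested data set with unequal means, the ME suffices. Otherwise, the open boxes from Step 2 cover all such data sets. Every open cover of a subset of Euclidean space has a countable subcover. Enumerate one as $U_1,U_2,\dots$, with repetitions if necessary, and let $\delta_\ell,F_\ell$ be the associated constants and estimators. Define
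$$\hat\mu_*=\sum_{\ell\ge1}2^{-\ell}F_\ell=\mathrm{ME}-\sum_{\ell\ge1}2^{-\ell}\delta_\ell\,\mathcal I_{U_\ell}.$$
This is a weighted average, and it is strictly below the ME on the open set $\bigcup_\ell U_\ell$. Minkowski's inequality gives $C(\hat\mu_*)\le1$.

Each box is bounded, so its probability under $P^{i,D}$ tends to zero as $D\to\infty$. Since $\delta_\ell\le1$, dominated convergence and Lemma 1 give gap-consistency. Thus $\hat\mu_*\in\mathcal E$. ∎

## Appendix B. Proof of Theorem 4

The class $\mathcal E$ is preserved by a common change of location and scale. We may therefore assume that the sample means are independent standard Gaussians. Put $g=\mathrm{ME}-\hat\mu_*\ge0$. We must bound $\operatorname Eg$.

For large $M$, let $K=2\log\log M$, and define $y$ by $M[1-\Phi(y)]=K$. Then $y\sim\sqrt{2\log M}$. Set $r=y/2$ and $t=y+r$.

Shifting the $i$-th distribution by $t$ multiplies the density of the data by $\exp(t\hat\mu_i-t^2/2)$. By Theorem 1, the expectation of $\hat\mu_*-\hat\mu_i$ is nonnegative at the shifted instance. In terms of the unshifted instance, this says
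$$\operatorname E\big[g\,e^{t\hat\mu_i}\big]\le\operatorname E\big[(\mathrm{ME}-\hat\mu_i)e^{t\hat\mu_i}\big]. \tag{B.1}$$

Let $Y_i=\max_{j\ne i}\hat\mu_j\le\mathrm{ME}$. For every real $x$,
$$e^{tx}\phi(x)=e^{ty}\phi(y)\,e^{r(x-y)-(x-y)^2/2}\le e^{ty}\phi(y)\,e^{r(x-y)}.$$
The right side of (B.1) therefore satisfies
$$\operatorname E\int_{-\infty}^{Y_i}(Y_i-x)e^{tx}\phi(x)\,dx\le\frac{e^{ty}\phi(y)}{r^2}\operatorname Ee^{r(\mathrm{ME}-y)}.$$
For $x\ge0$, the union bound gives $\mathbb P(\mathrm{ME}>y+x)\le Ke^{-yx}$. Consequently,
$$\operatorname Ee^{r(\mathrm{ME}-y)}\le1+\int_0^\infty re^{rx}Ke^{-yx}\,dx=1+K.$$

Now sum (B.1) over $i$. On the event $\mathrm{ME}\ge y$, we have $\sum_ie^{t\hat\mu_i}\ge e^{ty}$. Mills' inequality gives $\phi(y)\le2y[1-\Phi(y)]$ for $y\ge1$. It follows that
$$\operatorname E[g\,\mathcal I(\mathrm{ME}\ge y)]\le\frac{M\phi(y)(1+K)}{r^2}\le\frac{8K(1+K)}{y}. \tag{B.2}$$

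The complementary event has probability $(1-K/M)^M\le(\log M)^{-2}$. Because $\hat\mu_*$ is a weighted average, $g\le2\max_i|\hat\mu_i|$, and so $\operatorname Eg^2=O(\log M)$. The Cauchy–Schwarz inequality gives
$$\operatorname E[g\,\mathcal I(\mathrm{ME}<y)]=O\big((\log M)^{-1/2}\big). \tag{B.3}$$
All constants are absolute. Adding (B.2) and (B.3) proves the theorem. ∎
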